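# The information series for large, sparsely firing populations: accuracy, divergence and data requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

Panzeri and Schultz expanded the information in a population of spike trains as a series in the number of spikes. Their method needs few spikes in the whole recording, and assumes that the series converges. We analyse the series for any number of cells and any window length, when conditional firing rates are bounded and correlations have finite range. The controlling parameter $\varepsilon$ bounds the expected number of spikes within the correlation range of one bin.

If both signal and noise correlations have finite range and $\varepsilon$ is small, the first $K$ terms have error at most $\mu\,(C\varepsilon K/\log(K+1))^K$, where $\mu$ bounds the expected total spike count. The best truncation has error at most $\mu\,\varepsilon^{c/\varepsilon}$. Apart from constants, no method of summation does better in the worst case. In the limit of many cells, the series can diverge at every firing rate, and two populations can share every term while carrying different information.

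The correlation functions contain more than the series does. Suppose only that noise correlations are confined to known neighbourhoods of bounded size. For small $\varepsilon$, correlations of logarithmic order determine the information to a prescribed accuracy, and it can be estimated with polynomially many trials in polynomial time. Above a larger constant value of $\varepsilon$, exponentially many trials can be necessary.

## 1 Introduction

The information that spike trains carry about a stimulus can in principle be measured by tabulating response words (Strong et al., 1998). The number of words grows exponentially with the number of cells and time bins, which confines this method to small recordings.

Panzeri et al. (1999) and Panzeri and Schultz (2001) proposed a series expansion instead. Its first term depends on firing rates, and its second on correlations between pairs of spikes. The terms can be measured from modest amounts of data, and they separate the contributions of different coding mechanisms. The method has two restrictions. The entire population must emit only a few spikes in the window, and the information must be the sum of its Taylor series. Panzeri and Schultz list both as assumptions. They also note that convergence is unclear for the related cluster expansion of DeWeese (1996).

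A recording of many cells violates the first assumption even when every cell fires rarely. We ask whether the series still approximates the information in that case, whether it converges, and whether the information can still be obtained from low-order correlations and a feasible number of trials.

We answer these questions for populations with bounded rates and local correlations. The answers depend on the number of spikes within one correlation range. When that number is small, the series has an error per spike that does not grow with the recording. It need not converge, however, and in the large-population limit it does not determine the information. A different use of the same correlation functions reaches any desired accuracy.

Section 2 states the assumptions, and section 3 defines the series to all orders. Section 4 gives its accuracy and shows that this cannot be improved. Section 5 establishes a transition from polynomial to exponential data requirements. Sections 6 and 7 cover limitations and earlier work. The proofs are in the appendices.

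## 2 Spike trains with local correlations

Divide the window into bins of width $\Delta t$. A *site* is a pair consisting of a cell and a bin, and $V$ is the set of all $n$ sites. The response is the random set $R\subseteq V$ of sites that contain a spike. The stimulus $s$ is drawn from a finite set $\mathcal S$, and $\langle\cdot\rangle$ denotes the average over stimuli. We write $I$ for the mutual information between stimulus and response, in nats unless stated otherwise. The correlation functions of order $|X|$ are
$$\rho_s(X)=P(X\subseteq R\mid s),\qquad \rho(X)=\langle\rho_s(X)\rangle .$$

Fix a symmetric neighbour relation on $V$. Every site is its own neighbour and has at most $D$ neighbours. Let $N(X)$ be the set of neighbours of sites of $X$. We call a response distribution *admissible* if it has the following two properties.

**Bounded rate.** Given the states of all other sites, a site fires with probability at most $p$.

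**Finite range.** The responses on $X$ and $X'$ are independent whenever $X'\cap N(X)=\emptyset$.

The first property is a uniform version of the scaling assumption of Panzeri and Schultz. It implies $\rho(X)\le p^{|X|}$. No parametric model is assumed, and neighbouring sites may, for example, exclude each other completely. Put
$$\varepsilon=pD,\qquad \mu=pn .$$
Thus $\varepsilon$ bounds the expected spike count in a neighbourhood, and $\mu$ bounds it in the whole recording. When $p$ is proportional to $\Delta t$, both have finite limits as the bins are refined.

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless they refer to a particular function.

## 3 The information series

We introduce an expansion parameter $q\in[0,1]$ that counts spikes. There are two natural ways to do so.

**Case 1, measured correlations.** The response distribution for each stimulus is admissible, and so is its average over stimuli. Let $I(q)$ be the information left when each spike is retained independently with probability $q$.

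**Case 2, recurrent networks.** The stimulus has independent components. Given the stimulus and the earlier spikes, the sites of a time bin fire independently, site $x$ with probability $q\,r_x(s,R)$, where $0\le r_x\le p$. The function $r_x$ depends on $R$ only through earlier neighbours of $x$. Sites that are not neighbours depend on disjoint sets of stimulus components. Let $I(q)$ be the resulting information.

Case 2 includes generalised linear networks with bounded nonlinearities, finite filters, refractory periods and synapses of any strength. Their correlations can extend over any distance through sequences of spikes.

In both cases $I=I(1)$, and we write the Taylor series at $q=0$ as
$$I(q)\sim I_1q+I_2q^2+\cdots .$$
In Case 1, $I_k$ depends only on correlation functions of order at most $k$. The first two terms are
$$I_1=\sum_x\Big\langle\rho_s(x)\log\frac{\rho_s(x)}{\rho(x)}\Big\rangle,\qquad I_2=\langle\Gamma(\rho_s)\rangle-\Gamma(\rho),$$
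$$\Gamma(\rho)=\frac12\sum_{x,y}\Big[\rho(x,y)\log\frac{\rho(x,y)}{\rho(x)\rho(y)}-\rho(x,y)+\rho(x)\rho(y)\Big],$$
with the convention $\rho(x,x)=0$. These are the first-order term of Panzeri and Schultz and the sum of their components 2a, 2b and 2c.

## 4 Analytical results

### Accuracy of the truncated series

**Theorem 1.** *In either case of section 3, suppose that $\varepsilon\le 1/(8e)$. Then for every $K\ge1$,*
$$\Big|I-\sum_{k=1}^K I_k\Big|\le \mu\left(\frac{C\varepsilon K}{\log(K+1)}\right)^{K}.$$
*For $\varepsilon$ below an absolute constant, the choice $K=\lceil c\,\varepsilon^{-1}\log(1/\varepsilon)\rceil$ gives an error of at most $\mu\,\varepsilon^{c/\varepsilon}$.*

In particular, the second-order formula has error at most $C\mu\varepsilon^2$, however many spikes the recording contains. The bound eventually grows with $K$. We show next that this growth is real.

### Divergence and non-uniqueness

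Let the stimulus be a finite row of independent binary pixels, which may be biased. Each cell tests a condition on one pixel or on two adjacent pixels. It fires with probability $p$ if the condition holds and is otherwise silent. Cells are independent given the stimulus. We allow one cell per pixel and four per adjacent pair at most, and call such a population a *chain*. Taking cells that share a pixel as neighbours puts every chain in Case 1, with $D=14$.

An *array* is a large-population limit of independent chains. It is described by a probability measure $\nu$ giving the fraction of cells in each type of chain. Its information per cell is
$$J(p)=\int\frac{I_{\mathcal M}(p)}{|\mathcal M|}\,d\nu(\mathcal M),\tag{1}$$
where $|\mathcal M|$ is the number of cells in the chain $\mathcal M$. Thinning replaces $p$ by $qp$, so the $k$th term per cell has the form $J_kp^k$. Theorem 1 passes to arrays by integration. Hence $\sum_kJ_kp^k$ is the asymptotic expansion of $J$ at zero.

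Call a function $f$ *realisable* if there are two arrays whose difference $J^+-J^-$ is a positive constant multiple of $f$ on $[0,\tfrac12]$.

**Theorem 2.**

*(a) Let $f$ be smooth near $[0,\tfrac12]$, with $f(0)=0$. Suppose that $|f^{(k)}|\le A^{k+1}(k!)^\gamma$ there for all $k$, for some $A$ and some $\gamma<2$. Then $f$ is realisable.*

*(b) The function $p^{A/p}$ is realisable for some constant $A>0$.*

*(c) There is an array with $|J_k|\ge(ck/\log k)^k$ for infinitely many $k$.*

The array in (c) has a series that diverges at every $p>0$. Its coefficients match the growth in Theorem 1, including the logarithm.

The two arrays in (b) have identical series. Any rule that computes the information from the terms must therefore err on one of them by at least a constant times $p^{A/p}$ per cell. Since $\varepsilon=14p$, the worst-case accuracy obtainable from the complete series is $\varepsilon^{\Theta(1/\varepsilon)}$, and plain truncation attains it.

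The condition in (a) defines the Gevrey class of order $\gamma$. For $\gamma>1$ this class contains bump functions. So for any $p_0\in(0,\tfrac12)$, two arrays can carry exactly the same information at all $p\le p_0$ and different information at some higher rate.

The cause is rare clusters of spikes. A cluster of $L$ spikes can leave just two explanations of the stimulus, which the surrounding silence weights in a ratio proportional to $(1-p)^L$. The logarithm of their sum has complex singularities at distance of order $1/L$ from the real axis. An array contains such clusters for every $L$.

The same examples apply to expansions in the window length $T$. Replace each cell by a Poisson neuron with rate $\lambda$ or $0$. Only its first spike is informative, so the information is given by (1) with $p=1-e^{-\lambda T}$.

## 5 Correlation order and data requirements

We now drop every assumption on signal correlations. The stimulus may act on all cells at once, as when one of a few whiskers or images is presented. The neighbour relation, the bound $p$ and the stimulus probabilities are known. For a target error $0<\delta<1$, put $\Lambda=4n\log(2|\mathcal S|)/\delta$.

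**Theorem 3.** *Suppose that the response distribution for each stimulus is admissible.*

*(a) If $\varepsilon\le1/6$, the values $\rho_s(Z)$ on connected sets of at most $C\log\Lambda$ sites determine $I$ to within $\delta$. Moreover, $\Lambda^{C\log(2D)}$ independent trials per stimulus suffice to estimate $I$ to within $\delta$ with probability $0.9$.*

*(b) If $\varepsilon\le1/(64e)$, such an estimate can be computed in $|\mathcal S|\,\Lambda^{C\log(2D)}$ arithmetic operations.*

Here $\delta$ is the error in the total information, not the error per cell. The estimator reconstructs response probabilities from the correlation functions and only then takes logarithms.

Some bound on $\varepsilon$ is necessary.

**Theorem 4.** *There are constants $\varepsilon_1$ and $c$ such that, for every $p\in(0,\tfrac12]$, there are neighbour relations on arbitrarily large sets $V$, with $pD\le\varepsilon_1$, for which the following holds. Consider populations with two equiprobable stimuli and an admissible response distribution for each.*

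*(a) Two such populations have identical correlation functions of all orders up to $c\mu$, yet one carries no information and the other carries at least $0.9$ bits.*

*(b) Any estimator that is accurate to $0.4$ bits with probability $0.9$ on all such populations needs at least $e^{c\mu}$ trials.*

Thus, at fixed $p$ and $D$, the worst-case correlation order passes from $O(\log n)$ to order $n$ between two absolute values of $\varepsilon$. The number of trials passes from polynomial to exponential.

## 6 Limitations

**Finite range.** Except in Case 2, independence beyond the neighbourhood must be exact. A gain fluctuation shared by all cells is excluded. Theorem 1 also requires local signal correlations, so it does not apply to a few stimuli that drive the whole population. Theorem 3 covers that situation.

**Constants.** They have not been optimised, and we do not locate the transition between $1/6$ and $\varepsilon_1$. The exponent in Theorem 3 grows with $D$, and therefore with temporal resolution. The error in Theorem 1 is relative to $\mu$, which may exceed the actual mean spike count.

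**Infinite populations.** For a fixed finite population, $I(q)$ is analytic on $[0,1)$ and is determined by its series through analytic continuation. Theorem 2 shows that this cannot be made uniform in population size.

**Worst cases.** The examples in Theorems 2 and 4 are constructed for the purpose, and we do not claim that they are typical. Those in Theorem 4 use expander graphs rather than the geometry of a cortical sheet.

## 7 Discussion

Under local correlations, the few-spike assumption can be replaced by a local one. The analyticity assumption fails for large populations, even without noise correlations. At small $\varepsilon$ the failure costs very little accuracy, but no resummation of the terms removes it.

Several methods have gone beyond the original expansion. Pola et al. (2003) gave an exact decomposition, which needs the full response distribution. Mahuas et al. (2023) and Kühn et al. (2025) expand in correlation strength under a pairwise maximum entropy model and test their approximations numerically. Li et al. (2026) estimate the information in thousands of cells assuming conditional independence. Theorem 3 uses a similar Monte Carlo average, but allows unmodelled local noise correlations of every order. Roudi et al. (2009) explained why the success of pairwise models at small total spike count does not extrapolate. Albanna et al. (2017) showed that, without locality, pairwise statistics can leave the entropy largely undetermined.

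In statistical mechanics, the series of Case 1 corresponds to the entropy expansion of Nettleton and Green (1958). Singularities caused by rare regions go back to Griffiths (1969), and von Dreifus et al. (1995) proved smoothness in their presence. Han and Marcus (2006) proved analyticity of hidden Markov entropy rates under positivity conditions. Zhang (2026) studies non-analyticity at zero signal strength in the scalar Gaussian channel. We know of no earlier matching bounds for the spike train series, or examples of its non-uniqueness.

Among the tools used below, the parametrisation by connected sets is due to Drton and Richardson (2008). The cumulant bound (A.3) follows Féray et al. (2016, chapter 9). The closest algorithms are those of Barvinok (2025) and Mann and Waite (2025), who approximate the probability that none of a family of rare, locally dependent events occurs. Here that is the probability of total silence, whereas the information requires the probabilities of typical patterns, computed from noisy estimates. Our recursion adapts the deletion identities of lattice gases (Scott and Sokal, 2005) and the truncation idea of Weitz (2006).

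## Appendix A: Proof of Theorem 1

**Notation.** The *clusters* of a set are its connected components. A set is *attached* to $U$ if each of its clusters meets $N(U)$. Let $Y_U$ be the union of the clusters of $Y$ that meet $N(U)$.

A set of $j$ sites attached to a site $u$ can be joined to $u$ by a tree of neighbour steps. By Cayley's formula, the number of such sets is at most
$$(j+1)^{j-1}D^j/j!\le(eD)^j.\tag{A.1}$$

**A common form for the two cases.** Consider either a fixed stimulus or the average over stimuli. For $Y\subseteq X$, put $w(X,Y)=\rho(X)$ in Case 1, and $w(X,Y)=E\prod_{x\in X}r_x(s,Y)$ in Case 2. Then:

1. $w(X,Y)=\prod_Z w(Z,Y\cap Z)$, where $Z$ runs over the clusters of $X$.
2. $0\le w(X,Y)\le p^{|X\setminus Y|}w(Y,Y)\le p^{|X|}$.
3. $\sum_{Y\subseteq Z}(-1)^{|Y|}w(Z,Y)=0$ for $Z\neq\emptyset$.

In Case 2, property 3 holds because adding or removing a latest site of $Z$ from $Y$ changes no $r_x$ with $x\in Z$.

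Patterns with $w(Y,Y)=0$ contribute nothing and are ignored. For the others, and for $W\subseteq V\setminus Y$, define
$$M_Y(U)=\frac{w(Y\cup U,Y)}{w(Y,Y)},\qquad \Xi_Y(q;W)=\sum_{U\subseteq W}(-q)^{|U|}M_Y(U).$$
In Case 1, $\Xi_Y(1;W)$ is the probability of silence on $W$ given spikes on $Y$. In Case 2 it is a weighted average of $\prod_{u\in W}(1-r_u)$. In both cases, adding a site to $W$ multiplies it by a factor in $[1-p,1]$.

The response probabilities are $P_q(Y)=q^{|Y|}w(Y,Y)\,\Xi_Y(q;V\setminus Y)$. Hence, for any function $\Phi$,
$$E_q\Phi(R)=\sum_Xq^{|X|}\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}w(X,Y)\Phi(Y).\tag{A.2}$$
By properties 1 and 3, the inner sum vanishes if $X$ has a cluster $Z$ such that $\Phi(Y)$ does not depend on $Y\cap Z$.

Define a spike term and a silence term,
$$F(q)=E_q\log\frac{w(R,R)}{p^{|R|}},\qquad G(q)=E_q\log\Xi_R(q;V\setminus R).$$
The terms $E_q|R|\log(qp)$ cancel in the information, so $I(q)=\langle F_s+G_s\rangle-(F+G)$. It suffices to prove the remainder bound for $F$ and for $G$. A subscript $j$ denotes a Taylor coefficient.

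**The spike term.** The logarithm in $F$ is a sum over clusters, so only connected $X$ contribute in (A.2). Property 2 and the bound $t|\log t|\le1$ on $[0,1]$ show that each summand is at most $p^{|X|}$ in modulus. By (A.1), $|F_j|\le2\mu(2e\varepsilon)^{j-1}$. Since $F$ is a polynomial, its remainder is at most $4\mu(2e\varepsilon)^K$.

**Cumulants of silence.** Fix $Y$. Call two sites $u,u'\notin Y$ *linked* if $u'\in N(\{u\}\cup Y_u)$. This relation is symmetric: the sites are neighbours, or both touch the same cluster of $Y$. By property 1, $M_Y(U)$ factorises over the linked components of $U$, and depends on $Y$ only through $Y_U$.

Extend $M_Y$ to tuples, with value zero if a site is repeated. Let $\kappa_Y$ be the cumulants obtained by treating these values as moments. Then, as power series,
$$\log\Xi_Y(q;W)=\sum_{m\ge1}\frac{(-q)^m}{m!}\sum_{u\in W^m}\kappa_Y(u_1,\dots,u_m).$$
Let $H$ be the graph of links on $\{1,\dots,m\}$, and let $t(H)$ count its spanning trees. We claim that
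$$|\kappa_Y(u_1,\dots,u_m)|\le2^{m-1}p^m\,t(H).\tag{A.3}$$

By factorisation and the Mayer formula,
$$\kappa_Y=\sum_\pi\phi(H/\pi)\prod_{B\in\pi}M_Y(u_B).$$
Here $\pi$ runs over partitions into connected blocks, $H/\pi$ is the contracted simple graph, and $\phi$ is the sum of $(-1)^{\#\text{edges}}$ over connected spanning subgraphs. The inequality of Penrose (1967) states that $|\phi|\le t$ for every graph; see also Scott and Sokal (2005). A partition $\pi$ together with a spanning tree of $H/\pi$ can be encoded by a spanning tree of $H$ with some edges marked. There are $2^{m-1}t(H)$ marked trees, and each product is at most $p^m$. This proves (A.3).

**Removing sites next to large clusters.** Put $k=\lfloor1/(8e\varepsilon)\rfloor\ge1$. Call $u\notin Y$ *light* if $|Y_u|<k$. Define $G^*$ like $G$, with $V\setminus R$ replaced by the set of light sites.

If $|R_u|\ge k$, then $R$ contains a set of $k$ sites attached to $u$. This has probability at most $(e\varepsilon)^k$. Each omitted site changes $\log\Xi_R(1;\cdot)$ by at most $2p$, so
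$$|G(1)-G^*(1)|\le2\mu(e\varepsilon)^k.\tag{A.4}$$

A light site is linked to at most $kD$ sites. By (A.3) and $m^{m-2}/m!\le e^{m-1}$, the $m$th coefficient of $\log\Xi_Y$ on the light sites is at most $\mu(2ek\varepsilon)^{m-1}$ in modulus. Thus the Taylor series of $G^*$ converges to $G^*(1)$ at $q=1$.

**The coefficients.** Apply (A.2) to $\Phi(Y)=\kappa_Y(u_1,\dots,u_m)$ times the indicator that all the $u_i$ are light. This depends only on $Y_U$, where $U=\{u_1,\dots,u_m\}$. So only sets $X$ attached to $U$ contribute.

Fix $l=|X|$ and a tree on $\{1,\dots,m\}$. We count triples $(u,X,Y)$ for which every tree edge is a link. Visit the tree with parents before children. At each vertex $i$, choose in turn:

- the site $u_i$;
- the clusters of $X$ that meet $N(u_i)$ and have not yet been found, of total size $l_i$;
- their intersection with $Y$.

The last two choices can be made in at most $(2eD)^{l_i}$ ways, and they determine $Y_{u_i}$. The root has $n$ positions. Every other site has at most $D\min(l+1,k)$ positions. There are at most $2^{l+m-1}$ sequences $(l_i)$.

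By property 2 and (A.3), each triple has weight at most $2^{m-1}p^{l+m}/m!$ per tree. Sum over the $m^{m-2}$ trees and put $j=l+m$, $a=l+1$. This gives
$$|G^*_j|\le\mu(4e\varepsilon)^{j-1}\sum_{a=1}^j\min(a,k)^{j-a}.\tag{A.5}$$
The same count applies to $G$, without the restriction to light sites. Its additional terms all have $l\ge k$, so
$$|G_j-G^*_j|\le\mu(4e\varepsilon)^{j-1}\sum_{k<a\le j}a^{j-a}.\tag{A.6}$$

**Collecting the errors.** Put $b=2K/\log(K+1)$. We use the inequality
$$a^{K-a}\le b^K\qquad(a\ge1).\tag{A.7}$$
It is immediate for $K=1$. For $K\ge2$ and $a\le\sqrt K$, it follows from $\sqrt K\le K/\log K\le b$. For $a>\sqrt K$, we have $a^{K-a}\le a^Ke^{-(a/2)\log K}\le(2K/(e\log K))^K$.

The remainder of $G$ has three parts.

First, $e\varepsilon\le1/k\le16e\varepsilon$. So (A.4) is at most $2\mu k^{-k}\le2\mu(b/k)^K\le2\mu(16e\varepsilon b)^K$.

Second, let $j>K$ and $d=\min(a,k)$. Then $d^{\,j-a}\le d^{\,j-d}\le j\,k^{j-1-K}b^K$. Since $4e\varepsilon k\le\frac12$, (A.5) gives
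$$\sum_{j>K}|G_j^*|\le CK^2\mu(4e\varepsilon b)^K.$$

Third, let $k<a\le j\le K$. Then $8e\varepsilon a\ge1$, so
$$(4e\varepsilon)^{j-1}a^{j-a}\le(8e\varepsilon a)^Ka^{1-a}\le K(8e\varepsilon b)^K.$$
Hence (A.6) gives $\sum_{j\le K}|G_j-G_j^*|\le K^3\mu(8e\varepsilon b)^K$.

All three parts are at most $\mu(C\varepsilon b)^K$, which proves the bound. For the stated choice of $K$, with $c$ and $\varepsilon$ small, the bracket in Theorem 1 is at most $1/e$. The error is then at most $\mu e^{-K}\le\mu\varepsilon^{c/\varepsilon}$. ∎

## Appendix B: Proof of Theorem 2

Say that $f$ has *cost* at most $B$ if it has the form (1) on $[0,\frac12]$ for a complex measure $\nu$ of total variation at most $B$. A real function of finite cost is realisable. To see this, take the positive and negative parts of $\operatorname{Re}\nu$, rescale them by a common factor, and pad each with silent cells. The measures constructed below depend measurably on their parameters, so cost bounds may be integrated.

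**Step 1: isolating one cluster.** Put
$$\Psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
This function is homogeneous of degree one. Take pixels $s_0,\dots,s_L$, with $L\ge1$, $P(s_0=1)=\alpha$, and the others fair. For each $j\ge1$, include a cell testing $s_j=1$.

Each adjacent pair is either *split* or *merged*. A split pair has four cells, testing for $00$, $01$, $10$ and $11$. A merged pair has three, testing for $01$, for $10$ and for equality. Let $H_B$ be the conditional entropy of the stimulus given the response when $B$ is the set of split pairs. Then
$$\sum_B(-1)^{|B|}H_B=2^{-L}p^L\,\Psi\big(1-\alpha,\ \alpha(1-p)^L\big).\tag{B.1}$$

To prove this, note that exactly one condition holds at each pair. So the set of pairs that emit a spike is independent of the stimulus, and we may condition on it. If some pair is silent, splitting it changes nothing, and the alternating sum vanishes.

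With probability $p^L$ all pairs emit a spike. The stimulus is then determined, unless $B=\emptyset$, all pixels are equal, and all single-pixel cells are silent. The two remaining possibilities have probabilities $2^{-L}(1-\alpha)$ and $2^{-L}\alpha(1-p)^L$. This gives (B.1).

The stimulus entropy cancels in an alternating sum, so (B.1) is a signed sum of the informations of $2^L$ chains. Each has at most $5L$ cells. Taking $\alpha=1/(1+\beta)$, we find that for every $\beta>0$,
$$p^L\Psi(\beta,(1-p)^L)\quad\text{has cost at most}\quad5L\,4^L(1+\beta).\tag{B.2}$$

**Step 2: functions on a strip.** Put $t=-\log(1-p)$ and $\omega(t)=\exp(-\cosh(t/4))$. Suppose that $g$ is holomorphic on $|\operatorname{Im}t|<4/L$, with $|g|\le|\omega|$ there. We claim that
$$p^Lg(t)\quad\text{has cost at most}\quad(CL)^{4L}.\tag{B.3}$$

Let $\chi(u)=\Psi(e^{u/2},e^{-u/2})$. Since $\partial_\beta^2\Psi(\beta,1)=-1/(\beta(1+\beta))$, two integrations by parts give its Fourier transform:
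$$\hat\chi(\xi)=\int_0^\infty\Psi(\beta,1)\beta^{-3/2-i\xi}\,d\beta=\frac{\pi}{(\frac14+\xi^2)\cosh\pi\xi}.$$
The function $h(v)=e^{v/2}g(v/L)$ is holomorphic and rapidly decreasing on $|\operatorname{Im}v|<4$. Define
$$m(\theta)=\frac1{2\pi}\Big(\frac14-\frac{d^2}{d\theta^2}\Big)\big[h(\theta+i\pi)+h(\theta-i\pi)\big].$$
Then $\hat m\hat\chi=\hat h$, so $h=m*\chi$. By homogeneity this reads
$$g(t)=\int_{\mathbb R}e^{\theta/2}m(\theta)\,\Psi(e^{-\theta},e^{-Lt})\,d\theta .$$

For $|\operatorname{Im}t|<4$ we have $\operatorname{Re}\cosh(t/4)\ge\frac14e^{|\operatorname{Re}t|/4}$. Cauchy's estimates on discs of radius $\frac12$ give
$$|m(\theta)|\le C\exp\big(|\theta|/2-\tfrac15e^{|\theta|/(4L)}\big).$$
By (B.2), the cost is at most
$$CL\,4^L\int_{\mathbb R}\exp\big(|\theta|-\tfrac15e^{|\theta|/(4L)}\big)d\theta\le CL^2\,4^L\,5^{4L}(4L-1)!\,.$$
This proves (B.3).

**Step 3: poles.** Write $\Omega(p)=\omega(-\log(1-p))$. It is holomorphic and nonzero for $|p|<1$. For $|z|\le1$ and $y=|\operatorname{Im}z|>0$, we claim that
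$$\frac{p\,\Omega(p)}{z-p}\quad\text{has cost at most}\quad(2/y)^{C/y}.\tag{B.4}$$

Take $L=\lceil20/y\rceil$. If a complex $p=1-e^{-t}$ satisfies $|z-p|<y/2$, then $|e^{-t}|\le\frac52$ and $|\operatorname{Im}e^{-t}|>y/2$. This forces $|\operatorname{Im}t|>y/5$. Hence $|z-p|\ge y/2$ throughout the strip of Step 2. Now use
$$\frac p{z-p}=\sum_{j=1}^{L-1}\frac{p^j}{z^j}+\frac{p^L}{z^{L-1}(z-p)}.$$
Multiply by $\Omega$ and apply (B.3) to each term, with its own power of $p$. The total cost is at most $2Ly^{-L}(CL)^{4L}$, which proves (B.4).

**Part (a).** We may assume $1<\gamma<2$. The function $f/(p\Omega)$ is Gevrey of order $\gamma$ near $[0,\frac12]$. Multiply it by a cutoff of the same class, equal to one on $[0,\frac12]$ and supported close to that interval.

We use the following theorem of Dyn'kin (1980). A compactly supported Gevrey function of order $\gamma$ has a $C^1$ extension $\varphi$ to the plane, supported in any given neighbourhood of its support, with
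$$|\bar\partial\varphi(z)|\le C\exp\big(-c\,|\operatorname{Im}z|^{-1/(\gamma-1)}\big).$$
Choose the support inside the unit disc. The Cauchy–Pompeiu formula gives, on $[0,\frac12]$,
$$f(p)=-\frac1\pi\iint\bar\partial\varphi(z)\,\frac{p\,\Omega(p)}{z-p}\,d^2z .$$
Since $1/(\gamma-1)>1$, the bound (B.4) is integrable against $|\bar\partial\varphi|$. So $f$ has finite cost.

**Part (b).** Apply Cauchy's formula to $z^{A/z}/(z\Omega(z))$ on the sector $|\arg z|<\pi/4$, $|z|<\frac34$, and multiply by $p\Omega(p)$. On the two rays, with $r=|z|$,
$$|z^{A/z}|=\exp\Big(-\frac{A(\log(1/r)-\pi/4)}{\sqrt2\,r}\Big).$$
For large $A$ this decay outweighs (B.4) as $r\to0$, so the ray integrals have finite cost. The arc contributes a function that is holomorphic for $|p|<\frac34$ and vanishes at zero. It has finite cost by (a).

**Part (c).** Let $z_m=i/m$ and
$$f(p)=\operatorname{Re}\Big[(1+i)\sum_{m\ge2}m^{-Am}\frac p{z_m-p}\Big].$$
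The difference
$$\frac{p}{z_m-p}-\frac{p\,\Omega(p)}{\Omega(z_m)(z_m-p)}$$
is holomorphic for $|p|<\frac34$, is bounded there uniformly in $m$, and vanishes at zero. By (a) and (B.4), $f$ has finite cost for large $A$.

The function $f$ is smooth on the real line, and its $k$th Taylor coefficient is $\pm\sum_mm^{k-Am}$. The term $m=\lfloor k/\log k\rfloor$ is at least $(ck/\log k)^k$ for large $k$. Asymptotic expansions are unique, so these coefficients are a fixed multiple of $J_k^+-J_k^-$. One of the two arrays therefore satisfies (c). ∎

## Appendix C: Proof of Theorem 3

Fix a stimulus and drop its index. Let $H_2$ be the binary entropy function. Put $\eta=\Lambda^{-C}$ for a sufficiently large $C$.

### Part (a)

Assign any number $\tilde\rho(Z)$ to each connected set, and extend $\tilde\rho$ multiplicatively over clusters. Define the signed measure
$$Q(Y)=\sum_{X\supseteq Y}(-1)^{|X\setminus Y|}\tilde\rho(X).$$
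We claim that
$$\|Q-P\|_1\le e^{\Delta}-1,\qquad\Delta=\sum_{Z\text{ connected}}2^{|Z|}\,|\tilde\rho(Z)-\rho(Z)|.\tag{C.1}$$

Let $|\Phi|\le1$. In $\sum_YQ(Y)\Phi(Y)$, write $\tilde\rho=\rho+(\tilde\rho-\rho)$ on each cluster and expand. Let $X_1$ be the union of the clusters that take the difference. The other clusters form an arbitrary subset of $V\setminus N(X_1)$. By (A.2) at $q=1$, summing over that subset gives
$$\prod_{Z\text{ cluster of }X_1}\big(\tilde\rho(Z)-\rho(Z)\big)\sum_{Y_1\subseteq X_1}(-1)^{|X_1\setminus Y_1|}\,E\,\Phi\big(Y_1\cup(R\setminus N(X_1))\big).$$
The last sum is at most $2^{|X_1|}$ in modulus. The term $X_1=\emptyset$ equals $E\Phi(R)$, and summing the others proves (C.1).

Take $\tilde\rho(Z)$ to be the empirical frequency over $N$ trials when $|Z|\le K$, and zero otherwise. By (A.1),
$$E\Delta\le\frac{nK(2eD)^K}{\sqrt N}+2\mu\sum_{j\ge K}(2e\varepsilon)^j.$$
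Since $2e/6<1$, this is at most $\eta$ for some $K\le C\log\Lambda$ and $N\le\Lambda^{C\log(2D)}$. Let $\hat P$ be a probability distribution nearest to $Q$ in $\ell^1$. Its total variation distance from $P$ is at most $\min(1,e^\Delta-1)\le2\Delta$.

Do this for every stimulus, and let $d$ be the average of these distances. Couple the true and fitted responses so that they differ with probability $d$. Revealing whether they differ adds at most $H_2(d)$ to either information. Once this is revealed, the two informations differ by at most $d\log|\mathcal S|$. Thus
$$|\hat I-I|\le H_2(d)+d\log|\mathcal S|.$$
Markov's inequality gives the claim about trials. Using exact values in place of empirical frequencies gives the claim about correlation order.

### Part (b)

**A recursion.** Fix a pattern $Y$ with $\rho(Y)>0$. Use the links of Appendix A, and write
$$M(U)=\frac{\rho(U\cup Y_U)}{\rho(Y_U)},\qquad \Xi(W)=\Xi_Y(1;W).$$
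For $A\subseteq W\subseteq V\setminus Y$, put
$$\sigma(W,A)=\frac{\Xi(W)}{\Xi(W\setminus A)}\in[(1-p)^{|A|},1].\tag{C.2}$$
Order the sites, and let $W^x$ be the set of sites outside $Y$ up to and including $x$. Then
$$P(Y)=\prod_{Z\text{ cluster of }Y}\rho(Z)\prod_{x\notin Y}\sigma(W^x,\{x\}).\tag{C.3}$$

In the sum defining $\Xi(W)$, separate the linked components that meet $A$. This gives
$$\sigma(W,A)=1+\sum_{U}\frac{(-1)^{|U|}M(U)}{\sigma(W\setminus A,A')},\qquad A'=N(U\cup Y_U)\cap(W\setminus A).\tag{C.4}$$
The sum is over nonempty $U\subseteq W$ all of whose linked components meet $A$.

**Counting branches.** Start from $(W_0,A_0)=(W^x,\{x\})$. A *branch* is a finite sequence of choices $U_1,U_2,\dots$ in (C.4), leading to states $(W_i,A_i)$. Let $Y_i$ be the union of the clusters of $Y_{U_i}$ that occurred at no earlier step. Put $X_i=U_i\cup Y_i$ and $X_0=\{x\}$. The branch has *size* $t=\sum_{i\ge1}|X_i|$ and *weight* $2^tp^{\sum|U_i|}$.

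If a cluster $Z$ occurred before step $i$, then $N(Z)\cap W_{i-1}\subseteq A_{i-1}$, so $N(Z)$ misses $W_i$. Consequently $A_i\subseteq N(X_i)$, and
$$(1-p)^{-2|A_i|}\le e^{4\varepsilon|X_i|}\le2^{|X_i|}.\tag{C.5}$$

Also, $X_i$ is attached to $X_{i-1}$. Indeed, every cluster of $X_i$ contains a site of $U_i$. From that site, follow links in $U_i$ until first reaching $A_{i-1}$. No link on the way passes through an earlier cluster, because its starting site would already lie in $A_{i-1}$. So the cluster of $X_i$ meets $A_{i-1}\subseteq N(X_{i-1})$.

By (A.1), at most $2^{j+j'}(eD)^j$ sets of size $j$ are attached to a given set of size $j'$. Hence, for each $x$, there are at most $(16eD)^t$ possible sequences $(X_i,Y_i)$ of size $t$.

Such a sequence is a branch only if the $Y_i$ are disjoint subsets of $Y$. For a response to any stimulus, this has probability at most $p^{\sum|Y_i|}$. Let $\tau(Y)$ be the total weight of all branches of size greater than $K$, over all $x$. It depends only on $Y$, $p$ and the neighbour relation. Under every stimulus,
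$$E\,\tau(R)\le n\sum_{t>K}(32e\varepsilon)^t\le n2^{-K}.$$

Take $K=\lceil\log_2(n/\eta^2)\rceil$. Call $Y$ *typical* if $\tau(Y)\le\eta$ and its clusters have at most $K$ sites. Under every stimulus, the response is typical with probability at least $1-2\eta$.

**The estimator.** Let $\mathcal F$ consist of all subsets of connected sets of at most $K+1$ sites. Then $|\mathcal F|\le n(CD)^K$. This family contains $U_i\cup Y_{U_i}$ and $Y_{U_i}$ for every branch of size at most $K$.

Put $\zeta=\eta/(n(C'D)^K)$, with $C'$ large. By Hoeffding's inequality, $\lceil\zeta^{-4}\log(40|\mathcal F||\mathcal S|)\rceil$ trials per stimulus give frequencies $\hat\rho$ within $\zeta^2$ of $\rho$ on $\mathcal F$, for all stimuli, with probability at least $0.95$. Assume that this holds.

Set $\hat P(Y)=0$ if $Y$ has a cluster larger than $K$, or contains some $B\in\mathcal F$ with $\hat\rho(B)<2\zeta$. The second condition has $P$-probability at most $3\zeta|\mathcal F|$.

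Otherwise, evaluate (C.3) and (C.4) using $\hat\rho$. Omit branches of size greater than $K$, and clip each computed ratio to its interval (C.2). This takes $n(CD)^{CK}$ operations.

Each $M(U)$ used has absolute error at most $\zeta$, and each $\rho(Z)$ in (C.3) has relative error at most $\zeta$. By (C.5), the error in $\sigma$ at a state is at most
$$\sum_{U_i\text{ kept}}2^{|X_i|}\big(\zeta+p^{|U_i|}\cdot\text{error at the next state}\big)+\sum_{U_i\text{ omitted}}2^{|X_i|}p^{|U_i|}.$$
Iterating, and using $\sigma\ge\frac12$ in (C.3), gives
$$\Big|\log\frac{\hat P(Y)}{P(Y)}\Big|\le2\tau(Y)+Cn\zeta(32eD)^K.$$
Hence $\sum_{Y\text{ typical}}|\hat P(Y)-P(Y)|\le C\eta$ for every stimulus.

Apply Bayes' rule to these estimates, choosing any posterior if they all vanish. For nonnegative vectors $a$ and $\hat a$, the normalised vectors differ in $\ell^1$ by at most $2\|a-\hat a\|_1/\|a\|_1$. So the estimated posterior has mean $\ell^1$ error at most $C\eta$. By coupling and Fano's inequality, its entropy has mean error at most $H_2(C\eta)+C\eta\log|\mathcal S|\le\delta/2$.

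Finally, average this entropy over $C\Lambda^2$ fresh trials, with stimuli drawn from their given distribution, and subtract the result from the stimulus entropy. Hoeffding's inequality bounds the remaining error by $\delta/2$ with probability $0.95$. ∎

## Appendix D: Proof of Theorem 4

We use two standard facts.

- There are constants $a,d>0$ such that, for arbitrarily large $\ell$, some linear code $\mathcal W\subseteq\mathbb F_2^\ell$ has dimension $r\ge a\ell$ and minimum weight at least $a\ell$. It is defined by parity checks on at most $d$ coordinates each, with every coordinate in at most $d$ checks (Gallager, 1963).
- For large $\ell$, there is a graph on $\ell$ vertices, of degree bounded in terms of $a$, with an edge between any two disjoint sets of at least $a\ell$ vertices. Any sufficiently good expander has this property (Alon and Chung, 1988).

**The neighbour relation.** Join two coordinates if they share a check or an expander edge. The resulting graph has bounded degree.

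Every nonzero word of $\mathcal W$ has connected support. Indeed, each cluster of its support satisfies all the checks, so it has at least $a\ell$ elements. Two such clusters would be joined by an expander edge.

Replace each coordinate by a block of $\lceil b/p\rceil$ sites, where $b$ is a constant chosen below. Sites are neighbours if their blocks are equal or adjacent. Then $pD$ is bounded by a constant $\varepsilon_1$, and $\mu\le(b+1)\ell$.

**A large family of admissible distributions.** Fix a basis $w_1,\dots,w_r$ of $\mathcal W$, and put $\operatorname{syn}(v)=(w_1\cdot v,\dots,w_r\cdot v)$. Draw $z\in\mathbb F_2^r$ from any distribution, and draw $v$ uniformly subject to $\operatorname{syn}(v)=z$. The Fourier coefficient $\varphi(w)=E(-1)^{w\cdot v}$ vanishes unless $w\in\mathcal W$.

Suppose that $w$ and $w'$ are nonzero, with disjoint and non-adjacent supports. Then $w+w'\notin\mathcal W$, so at least one of $w,w'$ is also outside $\mathcal W$. Hence
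$$\varphi(w+w')=0=\varphi(w)\varphi(w').$$
It follows that $v$ is independent on non-adjacent sets of coordinates.

Given $v$, let the sites of block $j$ fire independently with probability $pv_j$. The response distribution is admissible, whatever the distribution of $z$. Any set of fewer than $a\ell$ coordinates of $v$ is uniform. So correlation functions of order below $a\ell$ do not depend on the distribution of $z$.

**Part (a).** Let each stimulus draw $z$ uniformly from a list of $N_0=\lceil2^{r/4}\rceil$ vectors, whose entries are chosen independently and uniformly. If both stimuli use the same list, then $I=0$.

Suppose instead that the lists are independent. A block with $v_j=1$ is silent with probability at most $e^{-b}$. So the response reveals $v$ up to $2e^{-b}\ell$ errors, with probability $1-o(1)$.

Choose $b$ so large that at most $2^{r/4}$ vectors have weight at most $4e^{-b}\ell$. The probability that an entry of one list differs from an entry of the other by the syndrome of such a vector is at most $N_0^2\,2^{r/4-r}=o(1)$. Outside this event, the stimulus can be decoded with error probability $o(1)$. Fano's inequality then gives $I\ge0.9$ bits for large $\ell$. This proves (a).

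**Part (b).** In $N$ trials, the sampled list positions are all distinct with probability at least $1-N^2/N_0$. On that event, the sampled vectors $z$ are independent and uniform, whether the lists are shared or independent. The two distributions of the data, averaged over lists, therefore have total variation distance at most $N^2/N_0$.

An estimator with the stated accuracy, thresholded at $0.45$ bits, would distinguish them with advantage $0.8-o(1)$. Hence $N^2\ge N_0/2$ for large $\ell$, and so $N\ge e^{c\mu}$. ∎

## References

Albanna, B. F., Hillar, C., Sohl-Dickstein, J. and DeWeese, M. R. (2017). Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. *Entropy* 19, 427.

Alon, N. and Chung, F. R. K. (1988). Explicit construction of linear sized tolerant networks. *Discrete Math.* 72, 15–19.

Barvinok, A. (2025). Computing the probability of intersection. arXiv:2507.10329.

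DeWeese, M. (1996). Optimization principles for the neural code. *Network* 7, 325–331.

von Dreifus, H., Klein, A. and Perez, J. F. (1995). Taming Griffiths' singularities. *Commun. Math. Phys.* 170, 21–39.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. B* 70, 287–309.

Dyn'kin, E. M. (1980). Pseudoanalytic extension of smooth functions. The uniform scale. *Amer. Math. Soc. Transl. (2)* 115, 33–58.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence*. Springer.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

Griffiths, R. B. (1969). Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Phys. Rev. Lett.* 23, 17–19.

Han, G. and Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inf. Theory* 52, 5251–5266.

Kühn, T., Mahuas, G. and Ferrari, U. (2025). Diagrammatic expansion for the mutual-information rate in the realm of limited statistics. arXiv:2504.06255.

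Li, Z., Tian, Y., Leighton, M. P. and Lynn, C. W. (2026). Mutual information in high-dimensional neural coding. arXiv:2610.22206.

Mahuas, G., Marre, O., Mora, T. and Ferrari, U. (2023). A small-correlation expansion to quantify information in noisy sensory systems. *Phys. Rev. E* 108, 024406.

Mann, R. L. and Waite, G. (2025). Approximate counting in local lemma regimes. arXiv:2512.10134.

Nettleton, R. E. and Green, M. S. (1958). Expression in terms of molecular distribution functions for the entropy density in an infinite system. *J. Chem. Phys.* 29, 1365–1370.

Panzeri, S. and Schultz, S. R. (2001). A unified approach to the study of temporal, correlational and rate coding. *Neural Comput.* 13, 1311–1349. arXiv:physics/9908027.

Panzeri, S., Schultz, S. R., Treves, A. and Rolls, E. T. (1999). Correlations and the encoding of information in the nervous system. *Proc. R. Soc. B* 266, 1001–1012.

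Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin.

Pola, G., Thiele, A., Hoffmann, K.-P. and Panzeri, S. (2003). An exact method to quantify the information transmitted by different mechanisms of correlational coding. *Network* 14, 35–60.

Roudi, Y., Nirenberg, S. and Latham, P. E. (2009). Pairwise maximum entropy models for studying large biological systems. *PLoS Comput. Biol.* 5, e1000380.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.

Strong, S. P., Koberle, R., de Ruyter van Steveninck, R. R. and Bialek, W. (1998). Entropy and information in neural spike trains. *Phys. Rev. Lett.* 80, 197–200.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proc. 38th ACM STOC*, 140–149.

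Zhang, Y. (2026). Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048.
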